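# How Often May Features Co-occur? Sharp Thresholds for Identifiability and for Sparse Autoencoder Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Sheen, Xiong, Wang and Yang (2025) model language-model activations as nonnegative $s$-sparse mixtures of $n$ incoherent features in $\mathbb R^d$. They prove that the features are identifiable, and that a sparse autoencoder (SAE) learns them, when the feature co-occurrence $\rho_2$ is $o(n^{-1/2})$. They describe $n^{-1/2}$ as critical. We show that the two problems have different thresholds, and that neither is $n^{-1/2}$.

For coefficients bounded away from zero, the active features of every sample are determined, and can be computed in polynomial time, whenever $\rho_2<1/(s^2-s+1)$. This constant is optimal if and only if $s-1$ is 1 or a prime power. The obstruction is point–plane duality in a finite projective 3-space, and we prove that there is no other obstruction at the threshold.

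For their training algorithm with ReLU activation and bias $b$, the threshold is $|b|/\sqrt{sd}$. When $|b|/\sqrt{\log n}$ is a large constant, every feature is learned and kept forever just below this value. Just above it, we construct data on which no neuron keeps the most frequent features, whatever the width, initialization and learning rate.

> **TL;DR**
> 1. Identifiability tolerates constant co-occurrence and breaks down at $1/(s^2-s+1)$.
> 2. One step of SAE training tolerates any co-occurrence $o(1)$.
> 3. Training to convergence tolerates only $|b|/\sqrt{sd}$. Beyond that, features can be learned and then forgotten.

## 1 Introduction

Sparse autoencoders are used to split the activations of a language model into interpretable features. Concepts in text rarely occur independently, so a theory of SAEs has to say how much dependence it tolerates.

Chen et al. (2025) measure dependence by the *co-occurrence* $\rho_2$: the largest fraction of one feature's samples that also contain a given second feature. Both of their main theorems assume $\rho_2\ll n^{-1/2}$. One establishes identifiability. The other shows that an algorithm called Modified Bias Adaptation (Modified BA) recovers every feature. With a million features, this assumption excludes any pair that co-occurs once in a thousand occurrences.

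In their Section 5.2 they argue, with support from a simulation, that $n^{-1/2}$ is critical and that it links identifiability to learnability. This raises two questions.

1. At what co-occurrence do the data stop determining the features?
2. At what co-occurrence does Modified BA stop finding them, and is it the same value?

We answer both with matching positive results and examples. Table 1 summarizes the answers.

| Goal | Chen et al. (2025) | Sufficient here | Counterexample here |
|---|---|---|---|
| Identify the active features of each sample | not treated | $\rho_2<\frac1{s^2-s+1}$ | $\rho_2=\frac1{s^2-s+1}$ |
| Identify directions up to $o(1)$ | $\rho_2\ll n^{-1/2}$ | $\rho_2=o(1)$ | arbitrarily small constant $\rho_2$ |
| Learn all features with early stopping | $\rho_2\ll n^{-1/2}$ | $\rho_2=o(1)$ | not treated |
| Keep all features as $t\to\infty$ | not treated | $\rho_2\le(1-\epsilon)\frac{\lvert b\rvert}{\sqrt{sd}}$ | $\rho_2\sim(1+\epsilon)\frac{\lvert b\rvert}{\sqrt{sd}}$ |

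*Table 1. The first counterexample needs $s-1$ to be 1 or a prime power. The last two sufficient conditions use a larger constant in the bias than Chen et al. do. Theorem 4.3 goes past $n^{-1/2}$ within their own bias range.*

### 1.1 Related Works

**Identifiability of dictionaries.** Garfinkle and Hillar (2019), Nelson et al. (2026) and Peng et al. (2026) prove uniqueness under weak conditions on co-occurrence. They require many sufficiently diverse coefficient vectors on each support, so that the data reveal its span. In the model of Chen et al., a support may occur once and all coefficients may be equal. Our examples show that co-occurrence is then a real obstruction.

We borrow three devices from Arora et al. (2014) and Agarwal et al. (2017), who treat random supports. They are the graph of correlated samples, the search through common neighborhoods, and averaging within a cluster.

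**Reconstruction from line graphs.** Whitney (1932) determined when a graph is fixed by its line graph. Our example with $s=2$ is his exceptional graph $K_4$. If any two supports share at most one feature, uniqueness at minimum degree above $s^2-s+1$ follows from Deza (1974). Bhattacharya et al. (2021) allow bounded pair degrees, and require cliques that are large compared with the largest pair degree in the whole hypergraph.

The parameter $\rho_2$ is local, and permits arbitrary multiplicities and feature frequencies. We handle it through the fractional matching theorem of Füredi (1981). The duality of projective 3-space is classical.

**SAE training.** Nguyen et al. (2018) analyze gradient descent for autoencoders on sparse coding data. Chanin et al. (2025) show that narrow SAEs mix correlated features, and Dorrell (2026) studies the structure of optimal SAEs. Our lower bound concerns the dynamics of Modified BA and holds at every width. Our positive results reuse the idea of Chen et al. of selecting one well-initialized neuron per feature.

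**Notation.** Norms are Euclidean or operator norms unless marked otherwise, and $z_+=\max(z,0)$. Constants $C,c>0$ may depend on the parameters that are held fixed.

## 2 Preliminaries

**The data model.** The data matrix is $X=HV$, with $H\in\mathbb R_+^{N\times n}$ and $V\in\mathbb R^{n\times d}$. Its rows $x_\ell$ are the samples, and the rows $v_i$ of $V$ are the features. Put
$$S_\ell=\{i:H_{\ell i}\ne0\},\qquad D_i=\{\ell:H_{\ell i}\neq0\},\qquad \rho_2(H)=\max_{i\ne j}\frac{|D_i\cap D_j|}{|D_i|}.$$
All these sets are assumed nonempty, and $|S_\ell|\le s$ for a fixed $s\ge2$. Primes denote the same objects for a second factorization.

**Modified BA.** This is spherical gradient descent on a tied SAE with a fixed bias $b<0$, in the limit of small output scale. The $M$ neurons start independently and uniformly on the unit sphere, and they do not interact. With ReLU activation, each follows
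$$w^{(t+1)}=\frac{w^{(t)}+\eta g(w^{(t)})}{\|w^{(t)}+\eta g(w^{(t)})\|},\qquad g(w)=\sum_\ell\varphi(\langle x_\ell,w\rangle)\,x_\ell, \tag{1}$$
where $\varphi(z)=(2z+b)\mathbf 1\{z+b>0\}$. A sample is *active* if $\langle x_\ell,w\rangle+b>0$. Chen et al. use ReLU in their simulations and smooth variants in their proofs.

## 3 Identifiability of Features

### 3.1 Main Results on Identifiability

Fix $h\in(0,1]$ and let $0\le\mu<h^2/(2s^2)$. A factorization, with any number of features, is *admissible* if:

- every row of $H$ has at most $s$ nonzero entries, all in $[h,1]$;
- the features are unit vectors, with $|\langle v_i,v_j\rangle|\le\mu$ for $i\ne j$.

Up to scaling, these are the sparsity, non-degeneracy and incoherence conditions of Chen et al. The one difference is that we bound each nonzero coefficient from below, where they bound column averages. Define
$$\rho_{\rm id}=\frac1{s^2-s+1}.$$

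**Theorem 3.1 (Uniqueness below the threshold).** Let $(H,V)$ and $(H',V')$ be admissible factorizations of $X$, with $\rho_2(H)\le\rho<\rho_{\rm id}$. Assume that either

- (a) $\rho_2(H')<\rho_{\rm id}$, or
- (b) every row of $H$ has exactly $s$ nonzero entries.

Then the two factorizations have the same number of features. After relabeling, for all $i$ and $\ell$,
$$D_i=D_i',\qquad |H_{\ell i}-H'_{\ell i}|\le C\mu,\qquad 1-\langle v_i,v_i'\rangle\le\frac{2(s-1)\rho}{h^2+(s-1)\rho}+C\mu .$$
The sets $D_i$ can be computed from $X$ in $O(N^2d+N^{s+3})$ operations.

Case (b) assumes nothing about the co-occurrence of $H'$, so its hypotheses can be checked on a learned factorization. If a TopK SAE with $K=s$ reconstructs the data and satisfies them, then every admissible factorization has the same firing pattern.

**Theorem 3.2 (Matching examples).** In each case below there are two factorizations of one data matrix. They have equally many orthonormal features, and each coefficient row has exactly $s$ nonzero entries, all equal to 1.

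- (a) If $s-1$ is 1 or a prime power, they can be chosen with $\rho_2(H)=\rho_2(H')=\rho_{\rm id}$ and
$$\langle v_i,v'_k\rangle\le 1/s\quad\text{for all } i,k.$$
- (b) If $\rho\le\rho_{\rm id}$ and $1/\rho$ is an integer, they can be chosen with $H=H'$, $\rho_2(H)=\rho$, and a feature $v_0'$ such that
$$\min_i\,\bigl(1-\langle v_i,v_0'\rangle\bigr)=\frac{2(s-1)\rho}{1+(s-1)\rho+(s-1)^{-2}}.$$

These examples persist under superposition. Take many disjoint copies and embed them in $\mathbb R^d$ by independent random isometries. Both resulting dictionaries have coherence $O(\sqrt{\log n/d})$ with high probability, so any $d\gg\log n$ suffices.

Example (a) consists of the lines of the projective space $\mathrm{PG}(3,s-1)$, where $\mathrm{PG}(3,1)$ means $K_4$. Nothing else can occur at the threshold.

**Theorem 3.3 (The only obstruction).** Suppose two admissible factorizations of $X$ both have $\rho_2<1/(s^2-s+1/s)$, and the families $\{D_i\}$ and $\{D'_k\}$ differ. Then $s-1$ is 1 or a prime power, and the distinct supports in some connected component of the hypergraph $\{S_\ell\}$ are the lines of $\mathrm{PG}(3,s-1)$.

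For other $s$, the threshold is therefore strictly larger than $\rho_{\rm id}$. It is still $(1+o(1))s^{-2}$ as $s\to\infty$, by Theorem 3.2(a) for a nearby smaller prime.

### 3.2 Discussion on Feature Co-occurrence

**The transition is a jump.** Take $h=1$, $\mu=0$ and $s-1$ a prime power. Below $\rho_{\rm id}$, the worst-case cosine error is of order $s\rho$ and is less than $2/s$. At $\rho_{\rm id}$ it is at least $1-1/s$.

For $s=3$, the example has 35 samples, 15 features and $\rho_2=1/7$. Both dictionaries are tied ReLU SAEs with zero bias and zero loss. They have the same width, activation frequencies, and $\ell_0$ and $\ell_1$ costs, so none of these scores can choose between them.

**Where $n^{-1/2}$ came from.** The identifiability proof of Chen et al. uses co-occurrence only to show that certain weights satisfy $\sum_{j\ne i}\omega_{ij}^2=o(1)$. They bound this sum by $n\rho_2^2$. The weights lie in $[0,\rho_2]$ and sum to at most $\sqrt s$, so the bound $\sqrt s\,\rho_2$ also holds.

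Their theorem is therefore true for $\rho_2=o(1)$, with their averaged non-degeneracy condition unchanged. By Theorem 3.2(b), no positive constant bound on $\rho_2$ forces two dictionaries to agree up to $o(1)$.

## 4 Dynamics Analysis: When an SAE Keeps Its Features

### 4.1 Setting

We use the default data model of Chen et al. Every row of the deterministic matrix $H$ has exactly $s$ nonzero entries, each equal to $s^{-1/2}$. The entries of $V$ are independent $\mathcal N(0,1)$. Fix $\delta\in(0,1]$ and $\beta>0$, let $n\to\infty$, and set
$$d=\lceil n^\delta\rceil,\qquad b=-\sqrt{2\beta\log n},\qquad \rho_{\rm tr}=\frac{|b|}{\sqrt{sd}}.$$
A random neuron then fires with frequency about $n^{-\beta}$. We call $H$ *balanced* if all the $|D_i|$ agree up to a polylogarithmic factor. This is their Feature Balance condition.

### 4.2 Main Theorems on Training Dynamics

**Theorem 4.1 (Features are kept below the threshold).** For every $\epsilon\in(0,1)$ there is $\beta_0=\beta_0(s,\epsilon)$ with the following property. Let $\beta\ge\beta_0$ and $M\ge n^{5s\beta}$. With probability $1-o(1)$, every feature $i$ has a neuron satisfying both statements below.

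- (a) If $\rho_2\le(1-\epsilon)\rho_{\rm tr}$, then $\liminf_{t\to\infty}\cos(w^{(t)},v_i)\ge1-o(1)$ for every $\eta>0$. For $\eta\ge1$, the same bound holds at every $t\geq1$.
- (b) If $\rho_2=o(1)$ and $\eta\ge1$, then $\cos(w^{(1)},v_i)\ge1-o(1)$.

No balance is needed. The next theorem matches part (a), including the constant.

**Theorem 4.2 (Features are lost above the threshold).** Let $\beta>0$ and $\rho_{\rm tr}\le\rho=o(1)$. There is a matrix $H$ with $\rho_2(H)=(1-o(1))\rho$ whose most frequent features form a set $B$ of size $\Theta(1/\rho)$, with the following property. With probability $1-o(1)$ over $V$, simultaneously for every unit vector $w^{(0)}$ and every $\eta>0$,
$$\limsup_{t\to\infty}\ \max_{i\in B}\ \cos(w^{(t)},v_i)\le\frac{\rho_{\rm tr}}{\rho}+o(1).$$
If $\beta>1-3\delta/4$, then $H$ can be taken balanced.

The bound applies even to a neuron initialized exactly at $v_i/\|v_i\|$. Extra width cannot help.

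Chen et al. work with $\beta\le1$, whereas Theorem 4.1 takes $\beta$ large. The value $n^{-1/2}$ is not critical in their range either.

**Theorem 4.3 (One step in the original bias range).** Fix $\epsilon>0$ and
$$\beta>\max\Bigl\{\frac12+\frac1{2s},\ 1-\frac\delta2\Bigr\},\qquad \nu>(1-\beta)_+ .$$
Let $H$ be balanced with $\rho_2\le n^{-\nu}$. Let $M\ge n^{s\beta+\epsilon}$ and $\eta\ge n^\beta/N$. With probability $1-o(1)$, every feature $i$ has a neuron with $\cos(w^{(1)},v_i)\ge1-o(1)$.

For $s\geq3$, their bias range contains every $\beta<1$ close enough to 1. Such biases therefore allow $\rho_2=n^{-\nu}$ for arbitrarily small $\nu>0$.

> **Take-away.** Let $\rho=d^{-1/4}$ and take $\beta<1$ close to 1. Theorems 4.2 and 4.3 then apply to the same balanced data set. Every feature is recovered after one step. As training continues, every neuron's cosine with each of the most frequent features falls to at most $o(1)$.

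## 5 Proof Overview

### 5.1 Features Are Isolated Cliques

Inner products reveal which samples share a feature. In the resulting graph each $D_i$ is a clique, and an outside sample is adjacent to at most a fraction $s\rho_2$ of it. By Füredi's theorem, every clique has a fraction at least $s/(s^2-s+1)$ of its members in a single $D_i$. When the first fraction is smaller than the second, the graph alone distinguishes the sets $D_i$ from all other cliques.

### 5.2 Co-occurring Features Activate Each Other

A neuron that fires on $D_i$ moves toward the mean of those samples. It thereby acquires a component of size up to $\rho_2$ along each feature that accompanies $i$. A sample made of $s$ such companions has pre-activation up to about $\sqrt{sd}\,\rho_2+b$, which changes sign at $\rho_{\rm tr}$.

Below this value, the active set stays equal to $D_i$. Above it, the companions can reinforce one another about $s$ times as strongly as $i$ reinforces itself.

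### 5.3 Ruling Out Cancellation

Under superposition, the remaining features span $\mathbb R^d$. Their contribution to the gradient could in principle cancel this feedback. We bound that contribution uniformly over all limit points with a constant correlation to a feature of $B$. This is what makes Theorem 4.2 hold for every initialization.

## 6 Conclusion and Future Work

**Conclusion.** The co-occurrence that identifiability tolerates is set by the sparsity. The co-occurrence that converged Modified BA tolerates is set by the bias, the sparsity and the dimension. Between the two lies a wide range in which the data determine the features but training can discard them.

**Limitations and future work.** We do not know the exact identifiability threshold when $s-1>1$ is not a prime power. Theorem 4.1 needs a large constant $\beta$, so we do not locate the training threshold for $\beta\le1$. Theorem 4.2 concerns decoupled neurons with a fixed bias. Whether adaptive biases or interaction between neurons can close the gap is open.

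## References

- Agarwal, A., Anandkumar, A. and Netrapalli, P. (2017). A clustering approach to learning sparsely used overcomplete dictionaries. *IEEE Trans. Inf. Theory* 63.
- Arora, S., Ge, R. and Moitra, A. (2014). New algorithms for learning incoherent and overcomplete dictionaries. *COLT*.
- Beutelspacher, A. and Rosenbaum, U. (1998). *Projective Geometry*. Cambridge University Press.
- Bhattacharya, A., Godinho, A., Majumder, P. and Singhi, N. (2021). Reconstruction of hypergraphs from line graphs and degree sequences. arXiv:2104.14863.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Chanin, D., Dulka, T. and Garriga-Alonso, A. (2025). Feature hedging: correlated features break narrow sparse autoencoders. arXiv:2505.11756.
- Chen, S., Sheen, H., Xiong, X., Wang, T. and Yang, Z. (2025). Taming polysemanticity in LLMs: provable feature recovery via sparse autoencoders. arXiv:2506.14002.
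- Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.* 280.
- Deza, M. (1974). Solution d'un problème de Erdős–Lovász. *J. Combin. Theory B* 16.
- Dorrell, W. (2026). How optimality structures sparse dictionaries: theory for interpreting SAE representations. arXiv:2606.02385.
- Füredi, Z. (1981). Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica* 1, 155–162.
- Garfinkle, C. and Hillar, C. (2019). On the uniqueness and stability of dictionaries for sparse representation of noisy signals. *IEEE Trans. Signal Process.* 67.
- Nelson, W., Karaletsos, T. and Locatello, F. (2026). Toward identifiable sparse autoencoders. arXiv:2605.31245.
- Nguyen, T., Wong, R. and Hegde, C. (2018). Autoencoders learn generative linear models. arXiv:1806.00572.
- Peng, K., Kleinberg, J. and Garg, N. (2026). A testable theory of atomic features. arXiv:2610.05794.
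- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*. Cambridge University Press.
- Whitney, H. (1932). Congruent graphs and the connectivity of graphs. *Amer. J. Math.* 54.

## Appendix A. Identifiability: Proof of Theorem 3.1

The cited results that we use are stated in Appendix E.

**Step 1: The data graph.** Call $\ell$ and $\ell'$ *adjacent* if $S_\ell\cap S_{\ell'}\neq\emptyset$, allowing $\ell=\ell'$. By incoherence,
$$\Bigl|\langle x_\ell,x_{\ell'}\rangle-\sum_iH_{\ell i}H_{\ell'i}\Bigr|\le s^2\mu<h^2/2. \tag{2}$$
So adjacency is equivalent to $\langle x_\ell,x_{\ell'}\rangle>h^2/2$, and all admissible factorizations have the same graph.

Write $\pi_i(A)=|A\cap D_i|/|D_i|$. A sample outside $D_i$ has at most $s$ features, so it is adjacent to at most a fraction $s\rho$ of $D_i$. Consequently,
$$\pi_i(Q)\le s\rho\quad\text{for every clique }Q\not\subseteq D_i. \tag{3}$$
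Since $s\rho<1$, each $D_i$ is a maximal clique. The sets $D_i$ are distinct because $\rho<1$.

We also use the following fact.

(∗) Given at most $s$ samples of $D_i$, some sample of $D_i$ shares only the feature $i$ with each of them.

Indeed, the excluded samples form a fraction at most $s(s-1)\rho<1$ of $D_i$.

**Step 2: Case (a).** Call a nonempty clique $Q$ *isolated* if every sample outside it is adjacent to fewer than $s\rho_{\rm id}|Q|$ of its members. By Step 1, every $D_i$ is isolated.

Conversely, let $Q$ be isolated. Lemma E.1 gives an $i$ with $|Q\cap D_i|\ge s\rho_{\rm id}|Q|$. Every member of $D_i$ is adjacent to all of $Q\cap D_i$, so isolation forces $D_i\subseteq Q$. By maximality, $Q=D_i$.

Thus the $D_i$ are exactly the isolated cliques. In case (a), so are the $D'_k$.

**Step 3: Case (b).** Call a primed feature $k$ *heavy for $i$* if $\pi_i(D'_k)>s\rho$. By (3), this implies $D'_k\subseteq D_i$. It follows that if $\pi_i(D_k')>\rho$, then $k$ is not heavy for any $j\ne i$.

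Let $\ell\in D_i$, and suppose that no $k\in S'_\ell$ is heavy for $i$. The sets $D'_k$ with $k\in S'_\ell$ cover $D_i$. Each therefore has
$$\pi_i(D'_k)\ge1-(s-1)s\rho>\rho,$$
so $S'_\ell$ contains no heavy feature at all.

Every sample is thus of one of two types. In the first, $S'_\ell$ contains no heavy feature. In the second, it contains a heavy feature for each of the $s$ members of $S_\ell$, and hence consists of exactly these $s$ features.

Adjacent samples share a primed feature, so they have the same type. By Lemma E.1 applied to the primed supports, each $D_i$ contains a sample of the second type. Hence all samples are of that type.

If $S_\ell\cap S_{\ell'}=\{i\}$, a primed feature shared by $\ell$ and $\ell'$ can only be heavy for $i$. By (∗), any two samples of $D_i$ are related in this way to a third. So all of $D_i$ shares one feature $k$ that is heavy for $i$, and $D'_k=D_i$. Every primed feature is heavy, so this correspondence is a bijection.

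**Step 4: The algorithm and the coefficients.** Start from any $\ell_0\in D_i$. By (∗), there are $\ell_1,\dots,\ell_s\in D_i$ such that the $s+1$ supports pairwise intersect exactly in $\{i\}$. A support that omits $i$ cannot meet all of them. Hence $D_i$ is their common neighborhood. It suffices to enumerate all $(s+1)$-tuples, with repetition, and keep those common neighborhoods that are isolated cliques.

By (2),
$$\frac{\langle x_{\ell_0},x_{\ell_1}\rangle\langle x_{\ell_0},x_{\ell_2}\rangle}{\langle x_{\ell_1},x_{\ell_2}\rangle}=H_{\ell_0i}^2+O(\mu).$$
The same holds for $H'$, which has the same supports. This gives the coefficient bound.

**Step 5: The directions.** The mean of the samples in $D_i$ is $\bar x=\sum_j\omega_jv_j$. Here $\omega_i\in[h,1]$, and the other weights lie in $[0,\rho]$ and sum to at most $s-1$. Thus
$$\langle\bar x,v_i\rangle\ge\omega_i-s\mu>0,\qquad\|\bar x\|^2\le\omega_i^2+(s-1)\rho+s^2\mu.$$
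The angle between $\bar x$ and $v_i$ is acute, and its squared sine is at most $\frac{(s-1)\rho}{h^2+(s-1)\rho}+O(\mu)$. The same holds for $v'_i$. The triangle inequality for angles and the identity $1-\cos2\theta=2\sin^2\theta$ finish the proof. ∎

## Appendix B. Extremal Examples

Throughout this appendix, $q=s-1$.

### B.1 Proof of Theorem 3.2

**Part (a).** The space $\mathrm{PG}(3,q)$ has $s(q^2+1)$ points and equally many planes. Its incidences are as follows.

- A line has $s$ points and lies in $s$ planes.
- A plane has $q^2+q+1$ points, and two planes meet in a line.
- A point lies on $q^2+q+1$ lines, and a plane contains $q^2+q+1$ lines.

For $q=1$, these statements describe the vertices, edges and triangles of $K_4$.

Index coordinates by points, and take as samples the indicator vectors $\mathbf 1_L$ of the lines. The first dictionary is the standard basis. The second has one feature for each plane $\Pi$:
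$$v'_\Pi=\frac1q\Bigl(\mathbf 1_\Pi-\frac1s\mathbf 1\Bigr).$$
These vectors are orthonormal, because
$$q^2\langle v'_\Pi,v'_{\Pi'}\rangle=|\Pi\cap\Pi'|-\frac{2(q^2+q+1)-(q^2+1)}{s}=|\Pi\cap\Pi'|-s.$$
A point outside a line $L$ lies in exactly one plane through $L$. So $\sum_{\Pi\supset L}\mathbf 1_\Pi=q\mathbf 1_L+\mathbf 1$, which gives $\sum_{\Pi\supset L}v'_\Pi=\mathbf 1_L$.

Two points share exactly one line, and so do two planes. Both co-occurrences therefore equal $1/(q^2+q+1)=\rho_{\rm id}$. Finally, each coordinate of $v'_\Pi$ is $1/s$ or $-1/(qs)$.

**Part (b).** Let $r=1/\rho$. The features are indexed by $\{0\}\sqcup J\sqcup L$, with $|J|=|L|=rq$. The supports are

- $\{0\}\cup T$, for each $q$-subset $T$ of $J$;
- $\{j\}\cup T$, for each $j\in J$ and each $q$-subset $T$ of $L$.

Put $A=\binom{rq}{q}$. Every feature occurs at least $A$ times. Two features that are not both in $L$ share at most $A/r$ samples. Two features in $L$ have co-occurrence $(q-1)/(rq-1)\le1/r$. Hence $\rho_2=1/r$, attained at the feature $0$.

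Let $z$ equal $q^2$ at $0$, $-q$ on $J$ and $1$ on $L$. Then $Hz=0$, so $V=I$ and $V'=I-2zz^\top/\|z\|^2$ give the same data. Moreover,
$$e:=1-\langle v_0,v'_0\rangle=\frac{2q^4}{q^4+rq^3+rq}=\frac{2q\rho}{1+q\rho+q^{-2}}\le\frac{2q}{s^2}\le\frac12 .$$
Every other coordinate of $v'_0$ is at most $e/q\le1-e$. ∎

### B.2 Proof of Theorem 3.3

Let $\rho<1/(s^2-s+1/s)$ bound both co-occurrences. Then $s\rho<1/q\le1$. So (3) holds for both factorizations, and all the $D_i$ and $D'_k$ are maximal cliques. Call a feature *unmatched* if its clique does not occur in the other factorization. By hypothesis, there is one.

**Step 1: An unmatched feature is a plane.** Let $i$ be unmatched. By maximality, no $D'_k$ is contained in $D_i$. So $\pi_i(D'_k)\le s\rho<1/q$ for every $k$. By Lemma E.1, the distinct sets $S'_\ell$ with $\ell\in D_i$ are the lines of a projective plane $\Pi$ of order $q$.

The plane has $s^2-s+1$ points, and $\sum_{k\in\Pi}\pi_i(D'_k)=s$. If some $k\in\Pi$ had $D'_k=D_j$, then $\pi_i(D'_k)\le\rho$. This would give $s\le\rho+(s^2-s)s\rho$, contrary to the choice of $\rho$. So every $k\in\Pi$ is unmatched.

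The same argument applies with the factorizations exchanged. Hence, if a sample has one unmatched feature, all its features in both factorizations are unmatched. This property passes to adjacent samples, so it holds on a whole connected component.

**Step 2: The component is a projective space.** In this component, regard the unprimed features as points and the distinct sets $S_\ell$ as lines. Two intersecting lines come from adjacent samples, which share a primed feature $k$. Both lines therefore belong to the projective plane $\{S_\ell:\ell\in D'_k\}$.

It follows that lines have $s$ points, that two lines share at most one point, and that collinearity is transitive. By connectedness, any two points lie on a unique line. The Veblen–Young axiom also holds, since it holds in each of these planes.

**Step 3: The dimension.** By maximality of the cliques, $S_\ell=S_{\ell'}$ if and only if $\ell$ and $\ell'$ have the same neighbors. The same criterion characterizes $S'_\ell=S'_{\ell'}$. So the number of lines through $i$ equals the number of lines of $\Pi$, which is $q^2+q+1$.

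For $q=1$, the component is therefore $K_4$. For $q\ge2$, Lemma E.2 shows that $q$ is a prime power and the component is $\mathrm{PG}(3,q)$. ∎

## Appendix C. SAE Dynamics: Proofs of Theorems 4.1 and 4.3

### C.1 Initialization and Rescaling

**Lemma C.1.** Fix $a,\epsilon>0$ and an integer $k$, and let $M\ge n^{a^2+\epsilon}$. With probability $1-o(1)$, every feature $i$ has at least $k$ neurons with
$$a\sqrt{2\log n}\le\langle v_i,w^{(0)}\rangle\le2a\sqrt{2\log n}.$$
The first $k$ such neurons are selected independently of $(v_j)_{j\ne i}$.

*Proof.* With probability $1-o(1)$, all features have norm $(1+o(1))\sqrt d$. A coordinate of a uniform unit vector has density $\Theta(\sqrt d)(1-t^2)^{(d-3)/2}$. Given $v_i$, each neuron therefore qualifies independently with probability $n^{-a^2+o(1)}$. Apply a Chernoff bound and a union bound over $i$. The selection uses only $v_i$ and the initial weights. ∎

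**Rescaling.** In Section C.2 and Appendix D we divide every feature by $\sqrt d$, and write
$$x_S=\sum_{j\in S}v_j,\qquad\tau=|b|\sqrt{s/d}=s\rho_{\rm tr},\qquad\psi(y)=(y-\tau/2)\mathbf 1\{y>\tau\}.$$
The gradient in (1) becomes
$$g(w)=\frac{2d}s\sum_\ell\psi(\langle x_{S_\ell},w\rangle)\,x_{S_\ell}.$$

### C.2 Proof of Theorem 4.1

Let $\mu=C_0\sqrt{\log n/d}$ for a large absolute constant $C_0$. By Gaussian concentration and Lemma C.1 with $a^2=4s\beta$, the following hold with probability $1-o(1)$.

- For all $j,k$, we have $|\langle v_j,v_k\rangle-\mathbf 1\{j=k\}|\le\mu$.
- Each $i$ has a neuron with $y_0:=\langle v_i,w^{(0)}\rangle\in[2\tau,4\tau]$ and $|\langle v_j,w^{(0)}\rangle|\le\mu$ for all $j\ne i$.

Put $\theta=\mu/\tau=C_0/\sqrt{2s\beta}$, and choose $\beta_0$ so that $\theta\le\epsilon/(20s^2)$. For part (a), we show by induction that
$$w^{(t)}=a_tw^{(0)}+c_tz_t,\qquad z_t=v_i+\sum_{j\ne i}\omega_jv_j, \tag{4}$$
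where $a_t,c_t\ge0$, $0\le\omega_j\le(1+\epsilon/2)\rho_2$ and $\sum_j\omega_j\le s-1$. At $t=0$, take $a_0=1$, $c_0=0$ and $\omega=0$.

Whenever (4) holds, $\|z_t-v_i\|^2\le2s\rho_2+s^2\mu=o(1)$. So $\|z_t\|=1+o(1)$ and $\langle z_t,w^{(0)}\rangle=o(1)$, which give $a_t^2+c_t^2=1+o(1)$. All error terms are uniform in $t$.

**Step 1: Samples without $i$ are inactive.** For $j\ne i$,
$$\langle v_j,w^{(t)}\rangle\le c_t\omega_j+a_t\mu+c_ts\mu\le\bigl(1-\tfrac\epsilon2+o(1)\bigr)\frac\tau s+2(s+1)\theta\tau<\frac\tau s.$$
Summing over the $s$ features of a sample proves the claim.

**Step 2: Samples with $i$ have nearly equal weights.** Let $Y=a_ty_0+c_t$. Then $Y\ge2\tau(a_t+c_t)\ge(2-o(1))\tau$. For a support $S\ni i$,
$$|\langle x_S,w^{(t)}\rangle-Y|\le a_ts\mu+c_t(s^2\mu+2s\rho_2)\le(s\theta+o(1))Y.$$
All these samples are thus active, and their $\psi$-values lie within a factor $1\pm2s\theta$ of $Y-\tau/2$.

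Hence $g(w^{(t)})$ is a positive multiple of $v_i+\sum_{j\ne i}\omega'_jv_j$, where $\sum_j\omega'_j=s-1$ and
$$0\le\omega'_j\le\frac{1+2s\theta}{1-2s\theta}\,\rho_2\le(1+\epsilon/2)\rho_2.$$
The next $\omega$ is a convex combination of $\omega$ and $\omega'$, so (4) is preserved.

**Step 3: Conclusion.** An active sample contributes at least $b^2$ to $\langle g(w),w\rangle$. The normalizer in (1) is therefore at least $1+\eta b^2$, and $a_t\le(1+\eta b^2)^{-t}$. This proves (a).

At $t=0$ we have $c_0=0$, so Steps 1 and 2 need no bound on $\rho_2$. Thus (4) always holds at $t=1$, which proves (b). ∎

### C.3 Proof of Theorem 4.3

We use the original scaling. Choose $\kappa>0$ with $(1+\kappa)^2s\beta<s\beta+\epsilon$. Apply Lemma C.1 with $a=(1+\kappa)\sqrt{s\beta}$, and call the selected neurons *candidates*. By discarding neurons, we may assume that $M$ is polynomial in $n$. Then, with probability $1-o(1)$, all initial weights have pairwise inner products $o(1)$.

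Fix $i$, and condition on $v_i$ and the initial weights.

**Step 1: One candidate.** Put $\xi_j=\langle v_j,w^{(0)}\rangle$. For $j\ne i$, these are independent standard normals. The gradient is
$$g(w^{(0)})=s^{-1/2}\sum_ju_jv_j,\qquad u_j=\sum_{\ell\in D_j}\varphi(z_\ell),\qquad z_\ell=s^{-1/2}\sum_{j\in S_\ell}\xi_j.$$
Except with probability $O(1/n)$, all $|\xi_j|\le C\sqrt{\log n}$. In that case $1\le\varphi(z_\ell)\le\log n$ on every active sample.

A sample of $D_i$ is inactive with probability at most $n^{-\kappa^2\beta}$. By Markov's inequality, $u_i\ge|D_i|/2$ except with probability $2n^{-\kappa^2\beta}$.

Let $A_j$ count the active samples in $D_j\setminus D_i$, and let $D=\max_j|D_j|$. Each such sample is active with probability at most $n^{-\beta}$. Two of them that share only $j$ have correlation $1/s$, so both are active with probability at most
$$\mathbb P(z_\ell+z_{\ell'}>2|b|)\le n^{-2s\beta/(s+1)}.$$
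At most $s\rho_2|D_j|^2$ ordered pairs in $D_j$, including equal pairs, share a second feature. Therefore
$$\mathbb E\sum_jA_j\le Dn^{1-\beta},\qquad \mathbb E\sum_jA_j^2\le D^2\bigl(sn^{1-\beta-\nu}+n^{1-2s\beta/(s+1)}\bigr).$$
By hypothesis, $1-\beta<\delta/2$, and both exponents in the second bound are negative.

We also have $u_j\le(A_j+|D_i\cap D_j|)\log n$, with
$$\sum_{j\ne i}|D_i\cap D_j|\le s|D_i|,\qquad\sum_{j\ne i}|D_i\cap D_j|^2\le s\rho_2|D_i|^2.$$
Markov's inequality and balance now give a constant $c>0$ such that, except with probability $n^{-c}$,
$$\|\xi\|_\infty\le C\sqrt{\log n},\quad u_i\ge\frac{|D_i|}2,\quad\|u_{-i}\|_1\le n^{-c}\sqrt d\,u_i,\quad\|u_{-i}\|_2\le n^{-c}u_i. \tag{5}$$

Given $\xi$, we can write
$$\sum_{j\ne i}u_jv_j=\Bigl(\sum_{j\ne i}u_j\xi_j\Bigr)w^{(0)}+\|u_{-i}\|_2\,\zeta,$$
where $\zeta$ is standard Gaussian in the orthogonal complement of $w^{(0)}$. Except with probability $e^{-\Omega(d)}$, $\|\zeta\|\le2\sqrt d$. Under (5), the displayed vector then has norm $o(\sqrt d\,u_i)$.

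Since $D\ge N/n$, we also have $\eta\sqrt d\,u_i\ge n^{\beta-1+\delta/2-o(1)}\to\infty$. Hence $\cos(w^{(1)},v_i)=1-o(1)$.

**Step 2: All features.** Take $k=\lceil4/c\rceil$ candidates. Their Gram matrix is at most $2I$, so the same is true of the joint covariance of their vectors $(\xi_j)_{j\neq i}$. For each candidate, (5) depends only on its own vector. By Lemma E.3, it fails for all of them with probability at most $n^{-ck/2}\le n^{-2}$. A union bound over $i$ completes the proof. ∎

## Appendix D. Loss of Features: Proof of Theorem 4.2

We use the rescaling of Section C.1.

**Step 1: The data.** Let $m$ be the least integer with $m\ge1+(s-1)/\rho$ and $s\mid n-m$. Then $m\to\infty$ and $m=o(\sqrt d)$. Let $B$ consist of $m$ features. Index the others, which we call the *background*, by $\{1,\dots,s\}\times\mathbb Z_k$, where $k=(n-m)/s$.

The supports are of two kinds.

- Every $s$-subset of $B$ has weight $K/\binom{m-1}{s-1}$.
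- Every transversal $\{(1,a_1),\dots,(s,a_s)\}$ has weight $k^{1-s}$.

Repeat each support in proportion to its weight. A feature in $B$ has total weight $K$, and a background feature has total weight 1. The background has co-occurrence $1/k$, so
$$\rho_2=\frac{s-1}{m-1}=(1-o(1))\rho.$$

If $\beta>1-3\delta/4$, take $K=\lceil\log^3n\rceil$, so that $H$ is balanced, and fix $\kappa\in(0,1)$ with $n^{1-(1-\kappa)^2\beta}\le d^{3/4}$. Otherwise take $K=n$ and $\kappa=1/2$.

**Step 2: A uniform bound on the background.** Write $\sum'$ for the weighted sum over transversals. For a subspace $U$, define
$$Z(U)=\sup_{w\in U,\ \|w\|\le1}\ {\sum_S}'\langle x_S,w\rangle^2\,\mathbf 1\{\langle x_S,w\rangle\ge(1-\kappa)\tau\}.$$
Suppose $U$ has dimension $r$ and is independent of the background. We claim that, with probability $1-o(1)$,
$$Z(U)\le C\bigl(n^{1-(1-\kappa)^2\beta}+r\log n\bigr)\frac{\log n}d. \tag{6}$$

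The transversals split into $k^{s-1}$ perfect matchings, according to the differences $a_2-a_1,\dots,a_s-a_1$. The sum $\sum'$ is the average of the sums over these matchings. Within one matching, the projections of $\sqrt{d/s}\,x_S$ onto $U$ are independent standard Gaussian vectors.

The indicator in $Z(U)$ tests membership in a halfspace of Gaussian measure at most $n^{-(1-\kappa)^2\beta}$. By Lemma E.4(a), for every $w$ the set $J$ of vectors in that halfspace satisfies
$$|J|\le C\bigl(n^{1-(1-\kappa)^2\beta}+r\log n\bigr).$$
By Lemma E.4(b) and a union bound over subsets, every set $J$ of these vectors forms a matrix of squared norm at most $C(r+|J|\log n)$. Each of these two statements fails with probability at most $n^{-s}$. A union bound over the matchings proves (6).

Let $V_B$ have rows $v_j$ for $j\in B$. Let $U_B$ be their span, and $P$ the orthogonal projection onto it. Write $Z_B=Z(U_B)$ and $Z_d=Z(\mathbb R^d)$. For either choice of $K$, (6) and Lemma E.4(b) give, with probability $1-o(1)$,
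$$Z_d=o(K),\qquad\sqrt m\,Z_B=o(K),\qquad\|V_BV_B^\top-I\|\le C\sqrt{m/d}=o(m^{-1/2}). \tag{7}$$
The rest of the proof is deterministic on this event.

**Step 3: Limit points.** In the original scaling, the function $z\mapsto z(z+b)_+$ is convex, with subgradient $\varphi$. So $g$ is a subgradient of a convex function $F$ that is bounded on the sphere. For consecutive iterates $w$ and $w^+$,
$$F(w^+)-F(w)\ge\langle g(w),w^+-w\rangle=\frac{\|w+\eta g(w)\|+1}{2\eta}\,\|w^+-w\|^2.$$
Hence $\|w^{(t+1)}-w^{(t)}\|\to0$.

Let $w$ be any limit point of the trajectory. Pass to a subsequence converging to $w$ on which the active set is constant. Taking limits in (1) gives
$$\lambda w=\sum_S\mathrm{weight}(S)\,\psi_S\,x_S \tag{8}$$
for some scalar $\lambda$. Here, with $y_S=\langle x_S,w\rangle$, either $y_S\ge\tau$ and $\psi_S=y_S-\tau/2$, or $y_S\le\tau$ and $\psi_S=0$. In both cases,
$$(y_S-\tau)_+\le\psi_S\le(y_S)_+,\qquad\tau\psi_S\le2\psi_S^2. \tag{9}$$

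Fix $\alpha_0>0$, and suppose that $\alpha:=\langle v_i,w\rangle\ge\alpha_0$ for some $i\in B$. It suffices to prove that $\alpha\le\rho_{\rm tr}/\rho+o(1)$, uniformly in $w$ and $i$.

Let $y=V_Bw$, so that $\|y\|\le2$. For $j\in B$, let $u_j$ be the mean of $\psi_S$ over the supports containing $j$. Then (8) reads
$$\lambda w=KV_B^\top u+R,\qquad R={\sum_S}'\psi_Sx_S.$$
The mean of $|y_S-\alpha|$ over $S\ni i$ is at most $2s/\sqrt{m-1}$. So (9) gives $u_i=\alpha+o(1)$. Taking the inner product of (8) with $w$, keeping only the supports that contain $i$, and applying Jensen's inequality yields
$$\lambda\ge Ku_i^2\ge K\alpha_0^2/2. \tag{10}$$

**Step 4: The background is negligible in $U_B$.** Let $E=\sum'\psi_S^2$, so that $E\le Z_d$. For a unit vector $w'\in U$, split $\langle R,w'\rangle$ according to whether $\langle x_S,w'\rangle\ge(1-\kappa)\tau$. By (9) and Cauchy–Schwarz,
$$\langle R,w'\rangle\le2E+\sqrt{E\,Z(U)}. \tag{11}$$
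In particular, $\|R\|^2\le9EZ_d$. Since $\lambda(w-Pw)=R-PR$, (7) and (10) give
$$\langle R,w-Pw\rangle\le9EZ_d/\lambda\le\kappa E/2.$$

On the other hand, if $\psi_S>0$, then $y_S\ge\max(\tau,\psi_S)$, and so
$$y_S-\langle x_S,Pw\rangle\ge\kappa\psi_S-\langle x_S,Pw\rangle\,\mathbf 1\{\langle x_S,Pw\rangle\ge(1-\kappa)\tau\}.$$
Multiplying by $\psi_S$ and summing gives
$$\langle R,w-Pw\rangle\ge\kappa E-\sqrt{EZ_B}.$$
Comparing the two bounds shows that $E\le4Z_B/\kappa^2$. Now (11) with $U=U_B$ gives
$$\|PR\|/\lambda\le CZ_B/K=o(m^{-1/2}). \tag{12}$$

**Step 5: Feedback inside $B$.** Put $\gamma=\lambda/K$. Applying $V_B$ to (8) gives
$$y=V_BV_B^\top u/\gamma+V_BPR/\lambda.$$
By (7) and (12), $\|y-u/\gamma\|_2=o(m^{-1/2})$, and hence $\|y-u/\gamma\|_1=o(1)$. Since $y_i=\alpha$ and $u_i=\alpha+o(1)$, this forces $\gamma=1+o(1)$.

Let $\bar u$ and $\bar y$ be the means of $u_j$ and $y_j$ over $j\in B\setminus\{i\}$. Then
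$$\bar y=(1+o(1))\bar u+o(\rho_2).$$
Let $\Psi$ be the mean of $\psi_S$ over the $s$-subsets of $B\setminus\{i\}$. Double counting gives $(m-1)\bar u=(s-1)u_i+(m-s)\Psi$, that is,
$$\bar u=\rho_2u_i+(1-\rho_2)\Psi.$$
By (9), $\Psi\ge0$ and $\Psi\ge s\bar y-\tau$. The first inequality gives $\bar u\ge\rho_2u_i$. The second then gives
$$\tau+o(\rho_2)\ \ge\ \rho_2u_i+(s-1-o(1))\,\bar u\ \ge\ (s-o(1))\,\rho_2u_i.$$
Therefore
$$\alpha\le\frac{\tau}{s\rho_2}+o(1)=\frac{\rho_{\rm tr}}\rho+o(1).$$
Since $\|v_i\|=1+o(1)$ and $\alpha_0>0$ was arbitrary, the theorem follows. ∎

## Appendix E. Auxiliary Lemmas

**Lemma E.1 (Füredi, 1981).** Let $\mathcal F$ be a finite family of nonempty, pairwise intersecting sets of size at most $s$, with any probability distribution on its members. Some point is covered with probability at least $s/(s^2-s+1)$. Unless $\mathcal F$ is the set of lines of a projective plane of order $s-1$, some point is covered with probability at least $1/(s-1)$.

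This is Füredi's bound on the fractional matching number, written in terms of distributions. A plane of order 1 is a triangle. Smaller sets may be padded with private points. A family that contains a plane equals it, because a set of at most $s$ points that meets every line is a line.

**Lemma E.2 (Veblen–Young and Wedderburn; see Beutelspacher and Rosenbaum, 1998).** Consider a finite geometry in which any two points lie on a unique line, and every line has $q+1\ge3$ points. Suppose that, for distinct points $a,b,c,e$, the lines $ac$ and $be$ meet whenever $ab$ and $ce$ do. If there are at least two lines, the geometry is either a projective plane of order $q$, or $\mathrm{PG}(t,q)$ with $t\ge3$ and $q$ a prime power.

**Lemma E.3 (Chen, Dafnis and Paouris, 2015, Theorem 1).** Let $\xi^1,\dots,\xi^k$ be jointly Gaussian vectors, each standard, whose joint covariance is at most $2I$. For measurable sets $A_1,\dots,A_k$,
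$$\mathbb P(\xi^1\in A_1,\dots,\xi^k\in A_k)\le\prod_{r=1}^k\mathbb P(\xi^r\in A_r)^{1/2}.$$

**Lemma E.4 (Standard concentration).** Let $G$ be a $k\times r$ matrix of independent standard normals.

- (a) (Vapnik–Chervonenkis; see Boucheron et al., 2005, Theorem 5.1.) With probability at least $1-p$, every halfspace of Gaussian measure $\sigma$ contains at most $2k\sigma+C\bigl(r\log(2k)+\log(1/p)\bigr)$ rows of $G$.
- (b) (Vershynin, 2012, Corollary 5.35.) With probability at least $1-2e^{-t^2/2}$, we have $\|G\|\le\sqrt r+\sqrt k+t$ and, if $k\le r$, the least singular value of $G$ is at least $\sqrt r-\sqrt k-t$.
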